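# Compressing the Majority Class in Infinitely Imbalanced Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In the infinitely imbalanced limit, logistic regression reduces to an exponential tilt of the majority distribution. Owen (2007) proposed approximating that distribution once by a Gaussian mixture and reusing the mixture for each new rare class. We find how large such a summary must be to give every coefficient vector of norm at most a fixed $B$ to within $\varepsilon$.

For $d$ IID sub-Gaussian predictors, the least number $K$ of components satisfies $(\log K)/\sqrt d\to B\sqrt V$ as $d\to\infty$ and then $\varepsilon\to0$. The constant $V$ is the variance when the predictors are bounded, and it vanishes only for scale mixtures of normal distributions. For fair binary predictors, exponentially many components in $\sqrt d$ are needed even to get the direction of the coefficient right to within a small fixed angle.

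This cost is avoided by keeping the imbalance finite. For any well conditioned sub-Gaussian majority class, ordinary logistic regression on $O(d/\varepsilon^2)$ stored cases and one suitably weighted rare point is, with high probability, accurate for all of these rare classes at once. Over that family, the best summary of any kind has order $d^2/\varepsilon^2$ bits, when $\varepsilon$ is small but at least a fixed power of $1/d$.

**Keywords:** exponential tilting, fraud detection, Gaussian mixtures, lower bounds, rare events

## 1. Introduction

A single common class often has to be compared with many rare ones. The same legitimate transactions are the background for every kind of fraud, and the same library of compounds is screened against many targets. It is then attractive to summarize the common class once and consult only the summary.

Owen (2007) gave a way to do this. Let $F_0$ be the distribution of the predictor $X\in\mathbb R^d$ in the common class, and let $\bar x$ be the average predictor among the rare cases. Under overlap and tail conditions, as the common class grows, the logistic regression slope tends to the solution of

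$$\frac{\int x\,e^{x'\beta}\,dF_0(x)}{\int e^{x'\beta}\,dF_0(x)}=\bar x. \tag{1}$$

In Sections 6.3 and 6.4 of that paper, $F_0$ is replaced by a mixture of $K$ Gaussians. Equation (1) then has an explicit form, and a Newton step costs $O(d^3)$ when $K$ is regarded as a constant. The motivation is that legitimate behavior changes slowly, while fraud adapts to the detector.

We ask how far this shortcut can be taken. Because the rare class may adapt, we require one summary to serve every $\bar x$ whose solution has $\|\beta\|\le B$, with error at most $\varepsilon$ in $\beta$.

Our main lower bound says that $K$ cannot be regarded as a constant. Suppose that the predictors are IID from a nondegenerate sub-Gaussian law $\nu$ with mean zero. Theorem 7 shows that the smallest adequate mixture has

$$\frac{\log K}{\sqrt d}\to B\sqrt{V(\nu)} \tag{2}$$

as $d\to\infty$ and then $\varepsilon\to0$. Here $V(\nu)$ is the least variance of the component means in any representation of $\nu$ as a mixture of normal distributions. The $K$ components may have arbitrary weights, means and covariance matrices. For bounded predictors $V(\nu)$ is the variance of $\nu$, and Gaussian components give the same exponent as point masses. For fair binary predictors, $\log K$ must be of order $\sqrt d$ even when we only want the direction of $\beta$ to within a small fixed angle (Theorem 9).

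The difficulty comes from taking the limit. Keep $N$ random common cases, add the single rare point $\bar x$ with weight $\sqrt{Nd}$, and fit an ordinary logistic regression. For well conditioned sub-Gaussian $F_0$, fixed $B$ and large enough $N/d$, Theorem 11 shows that with high probability this solves (1) with error $O(\sqrt{d/N})$ for all such $\bar x$ together. Theorem 12 shows that, over this family, $d^2/\varepsilon^2$ is the exact order of the number of bits that any summary needs, for small $\varepsilon$ bounded below by a power of $1/d$.

Section 2 gives an example showing where $\sqrt d$ comes from. Section 3 has notation and technical lemmas, and Section 4 proves the results. Section 5 evaluates one of the bounds numerically. Section 6 discusses costs and limitations.

We close this introduction with related work. Glasserman and Li (2021) extend (1) to sampled common classes and other losses, in fixed dimension. Ma et al. (2024) find the number of components needed to approximate a one dimensional Gaussian location mixture in several $f$-divergences. Coresets for logistic regression (Munteanu et al., 2018) preserve the loss of one labelled data set. For that task Dexter et al. (2024) prove a lower bound of order $d/\varepsilon^2$ bits, up to logarithms. Our task is different: the rare class is not yet known and the error is measured in $\beta$. We know of no earlier lower bound for Owen's shortcut.

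Several ideas below have precedents. For summaries made of points, exponential size is to be expected. Empirical moments of high order converge uniformly only slowly (Guédon and Rudelson, 2007), and an exponential factor also appears in coresets for softmax attention (Cohen, 2026). What is new here is the treatment of arbitrary covariances, of directions, and of the exact exponent. Our upper bound uses the logistic function as a soft truncation, in the spirit of Catoni (2012) and of the uniform moment estimates of Mendelson (2021). Riou-Durand and Chopin (2018) found a related advantage of logistic fitting over Monte Carlo likelihood in fixed dimension.

## 2. An Example

Let $F_0$ be uniform on $\{-1,1\}^d$ with $d\ge2$. We call this the fair binary case. Equation (1) becomes $\tanh\beta=\bar x$, componentwise.

Suppose that we replace $F_0$ by any weighted set of $K$ points of $\{-1,1\}^d$. Tilting a sample in this way is the infinitely weighted logistic regression of Fithian and Hastie (2013). Some stored point $x_*$ has weight at least $1/K$. Consider a rare class with $\bar x=x_*/\sqrt d$. The true coefficient has norm close to $1$ for large $d$, and $\beta'\bar x\ge1$.

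The fitted coefficient $b$, if it exists, minimizes $\Lambda(b)-b'\bar x$, where $\Lambda$ is the log moment generating function of the stored points. Comparison with $b=0$ gives

$$b'\bar x\ \ge\ \Lambda(b)\ \ge\ b'x_*-\log K\ =\ \sqrt d\,b'\bar x-\log K .$$

Thus $b'\bar x\le(\log K)/(\sqrt d-1)$. If $\log K=o(\sqrt d)$, the fitted odds ratio between $\bar x$ and the common class mean is at most $1+o(1)$, when it should be at least $e$. The rare class hides by moving a short way towards one stored case.

A single Gaussian has no such blind spot, but it gives a linear relation between $\bar x$ and $\beta$, which is wrong. Our lower bounds show that a small mixture cannot avoid both defects.

## 3. Notation

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $e_i$ for the coordinate vectors. All distributions below have a moment generating function that is finite everywhere. For such a distribution $F$, let

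$$M_F(\beta)=\int e^{x'\beta}\,dF(x),\qquad \Lambda_F=\log M_F,\qquad m_F=\nabla\Lambda_F .$$

We drop the subscript from $F_0$, so that (1) reads $m_F(\beta)=\bar x$. For $X\sim F$ we put $Z=(1,X')'$.

### 3.1 Accurate Summaries

Fix $\kappa\ge2$. Let $\mathcal F_d(\kappa)$ be the set of distributions on $\mathbb R^d$ with mean zero, covariance at least $I/\kappa$, and $\Lambda_F(\beta)\le\kappa\|\beta\|^2/2$ for all $\beta$. These are the well conditioned sub-Gaussian distributions. They satisfy Owen's tail condition. Every $m_F(\beta)$ is interior to the convex hull of the support, so his overlap condition holds too.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$ and $B$ and may change from line to line.

**Definition 1** *A distribution $G$ is $(B,\varepsilon)$-accurate for $F$ if for every $\|\beta\|\le B$ the equation $m_G(b)=m_F(\beta)$ has a solution with $\|b-\beta\|\le\varepsilon$. We let $K(F,B,\varepsilon)$ be the least $K$ for which some $G=\sum_{k=1}^K\lambda_kN(\mu_k,\Sigma_k)$ is $(B,\varepsilon)$-accurate for $F$.*

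The weights $\lambda_k$ are positive and sum to one. The $\Sigma_k$ may be singular, so weighted subsamples and synthetic points are included. Tilting a Gaussian mixture changes its weights and means and leaves the $\Sigma_k$ unchanged.

### 3.2 Standard Tools

We use two inequalities from Boucheron et al. (2013, Theorems 2.10 and 6.10). The first is Bernstein's. If $Y_1,\dots,Y_N$ are IID with $E|Y_1|^p\le p!\,\sigma^2a^{p-2}/2$ for all integers $p\ge2$, then

$$\Pr\Big(|\bar Y-EY_1|>\sigma\sqrt{2u/N}+au/N\Big)\le2e^{-u}. \tag{3}$$

For the second, let $f$ be convex and $A$-Lipschitz on $[-1,1]^p$, and let $s$ be uniform on $\{-1,1\}^p$. Then

$$\Pr\big(f(s)>Ef(s)+u\big)\le e^{-u^2/(8A^2)}. \tag{4}$$

We also use the following *sphere criterion*. If $g$ is the gradient of a smooth convex function, and $(b-\beta)'g(b)>0$ whenever $\|b-\beta\|=r$, then $g$ has a root and all of its roots lie inside that sphere.

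### 3.3 Technical Lemmas

The first lemma shows that (1) is well conditioned, uniformly in $d$.

**Lemma 2** *Let $F\in\mathcal F_d(\kappa)$ and $R>0$. For $\|\theta\|\le R$ and $\|\beta\|\le R$, the eigenvalues of $E(ZZ'e^{\theta'Z})$ and of $\nabla^2\Lambda_F(\beta)$ lie in an interval $[c,C]$ depending only on $\kappa$ and $R$. Consequently, for $\|b\|,\|\beta\|\le R$,*

$$(b-\beta)'\big(m_F(b)-m_F(\beta)\big)\ge c\|b-\beta\|^2,\qquad \|m_F(b)-m_F(\beta)\|\le C\|b-\beta\|. \tag{5}$$

**Proof:** Let $Y=v'Z$ for a unit vector $v$. Then $EY^2\ge1/\kappa$, and the sub-Gaussian bound gives $E|Y|^p\le(Cp)^{p/2}$. The Cauchy–Schwarz inequality bounds $E(Y^2e^{\theta'Z})$ above. Hölder's inequality bounds it below, through

$$EY^2\le\big(EY^2e^{\theta'Z}\big)^{1/2}\big(EY^4\big)^{1/4}\big(Ee^{-2\theta'Z}\big)^{1/4}.$$

Finally, $u'\nabla^2\Lambda_F(\beta)u=\min_aE\{(a+u'X)^2e^{\beta'X}\}/M_F(\beta)$, and $1\le M_F(\beta)\le C$. $\square$

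The next lemma converts accuracy of coefficients into accuracy of tilted means.

**Lemma 3** *Let $G$ be $(B,\varepsilon)$-accurate for $F\in\mathcal F_d(\kappa)$. For every $\|b\|\le B-\varepsilon$ there is a $\beta$ with $\|\beta-b\|\le\varepsilon$ and $m_G(b)=m_F(\beta)$.*

**Proof:** The range of $m_G$ has interior points, so $G$ does not lie in a hyperplane. Hence $\nabla^2\Lambda_G$ is positive definite, and $m_G$ has a continuous inverse on its range. Put $T=m_G^{-1}\circ m_F$. The continuous map $\beta\mapsto b+\beta-T(\beta)$ sends the ball of radius $B$ into itself. By Brouwer's theorem it has a fixed point, and there $T(\beta)=b$. $\square$

The third lemma generalizes the example of Section 2. It does not need Gaussian components.

**Lemma 4** *Let $G$ have mean $\mu$ and be a mixture of $K$ distributions with weights $\lambda_k$ and means $\mu_k$. Suppose that $\Lambda_G(b)-b'\mu\le L$ whenever $\|b\|=t$, where $t>0$. Then*

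$$\sum_{k=1}^K\lambda_k\|\mu_k-\mu\|^2\le\frac{\big(L+\log(K+3)\big)^2}{t^2}.$$

**Proof:** Let $y_k=e^{t\|\mu_k-\mu\|}$. Taking $b$ in the direction of $\mu_k-\mu$ and applying Jensen's inequality within component $k$ gives $\lambda_ky_k\le e^L$. The function $\log^2(e+y)$ is increasing and concave for $y\ge0$, so

$$t^2\sum_k\lambda_k\|\mu_k-\mu\|^2\le\sum_k\lambda_k\log^2(e+y_k)\le\log^2(e+Ke^L).$$

Because $L\ge0$, we have $e+Ke^L\le(K+3)e^L$. $\square$

## 4. Main Results

### 4.1 An Explicit Lower Bound

We begin with a bound that has no unspecified constants and allows large errors.

**Theorem 5** *Let $F$ be uniform on $\{-1,1\}^d$ and let $K=K(F,B,\varepsilon)$. For any $\rho,t>0$ with $\rho+t+\varepsilon\le B$,*

$$\log(K+3)\ \ge\ t\left[d\Big(1-\frac\varepsilon\rho-\frac2t\Big)-\rho^2\right]_+^{1/2}-\frac{t^2}2-2\varepsilon t. \tag{6}$$

**Proof:** Let $G$ be an accurate mixture. By Lemma 3, for $\|b\|\le\rho+t$,

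$$\|m_G(b)-\tanh b\|\le\varepsilon\quad\text{and}\quad m_G(b)\in[-1,1]^d. \tag{7}$$

We first find a tilt of $G$ with large total variance. For a unit vector $u$, (7) gives $u'm_G(\rho u)\ge\rho-\rho^3\sum_iu_i^4/3-\varepsilon$. The average of $\sum_iu_i^4$ over the unit sphere is $3/(d+2)$. By the divergence theorem, the average of $\operatorname{tr}\nabla^2\Lambda_G$ over the ball of radius $\rho$ equals $d/\rho$ times the spherical average of $u'm_G(\rho u)$. So some $\|b_0\|\le\rho$ has

$$\operatorname{tr}\nabla^2\Lambda_G(b_0)\ge d(1-\varepsilon/\rho)-\rho^2. \tag{8}$$

Tilt $G$ by $b_0$ and center it. The result is a mixture $\sum_k\tilde\lambda_kN(\tilde\mu_k,\Sigma_k)$ with covariance $\nabla^2\Lambda_G(b_0)$ and log moment generating function

$$\Gamma(y)=\Lambda_G(b_0+y)-\Lambda_G(b_0)-y'm_G(b_0).$$

Next we bound the variance within components. Let $\bar\Sigma=\sum_k\tilde\lambda_k\Sigma_k$. Jensen's inequality gives $\Gamma(y)\ge y'\bar\Sigma y/2$. By the second part of (7),

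$$t^2\bar\Sigma_{ii}\le\Gamma(te_i)+\Gamma(-te_i)=\int_0^te_i'\big(m_G(b_0+se_i)-m_G(b_0-se_i)\big)\,ds\le2t.$$

Subtracting $\operatorname{tr}\bar\Sigma\le2d/t$ from (8) leaves

$$\sum_k\tilde\lambda_k\|\tilde\mu_k\|^2\ge d(1-\varepsilon/\rho-2/t)-\rho^2.$$

The first part of (7) gives $\|\nabla\Gamma(y)\|\le\|y\|+2\varepsilon$ for $\|y\|\le t$. Lemma 4 therefore applies with $L=t^2/2+2\varepsilon t$, and (6) follows. $\square$

### 4.2 The Exact Exponent

For the matching upper bound we sample the components at random.

**Lemma 6** *There is a constant $c_0>0$, depending only on $\kappa$ and $B$, with the following property. Let $F\in\mathcal F_d(\kappa)$ be the distribution of $X$, where $X$ is $N(\mu,\Sigma)$ conditionally on a random pair $(\mu,\Sigma)$. If $0<\varepsilon\le1$, $R\ge1$ and $\Pr(\|\mu\|>R)\le c_0\varepsilon^2$, then*

$$K(F,B,\varepsilon)\le C\,dR^2\varepsilon^{-3}e^{(B+\varepsilon)R}.$$

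**Proof:** For unit $u$ we have $Ee^{t^2u'\Sigma u/2}\le\{M_F(tu)+M_F(-tu)\}/2\le e^{\kappa t^2/2}$. Letting $t\to\infty$ for a countable dense set of $u$ shows that $\|\Sigma\|\le\kappa$ almost surely.

For $\|b\|\le B+\varepsilon$ and $v=(v_0,v_1')'$ in the unit ball of $\mathbb R^{d+1}$, define

$$f_{b,v}(\mu,\Sigma)=1_{\|\mu\|\le R}\,E\big(v'Ze^{b'X}\mid\mu,\Sigma\big)=1_{\|\mu\|\le R}\,\{v_0+v_1'(\mu+\Sigma b)\}\,e^{b'\mu+b'\Sigma b/2}.$$

The first expression shows that $Ef_{b,v}^2\le C$, and that $Ef_{b,v}$ is within $C\sqrt{c_0}\,\varepsilon$ of $E(v'Ze^{b'X})$. The second shows that $|f_{b,v}|\le H=CRe^{(B+\varepsilon)R}$, and that $f_{b,v}$ is $CRH$-Lipschitz in $(b,v)$.

Put $\eta=\sqrt{c_0}\,\varepsilon$ and take a net of the pairs $(b,v)$ with mesh $\eta/(CRH)$. Its log cardinality is at most $Cd\log(CRH/\eta)$. Draw $K$ independent copies of $(\mu,\Sigma)$. By (3), at each net point the sample average of $f_{b,v}$ is within $\eta$ of its mean, except with probability $2\exp(-cK\eta^2/H)$. So for $K$ as in the statement, with $C$ chosen after $c_0$, some sample has all of these averages within $3\eta$ of their means, uniformly in $(b,v)$.

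Let $G$ be the equally weighted mixture of the sampled components that have $\|\mu\|\le R$. On the ball of radius $B+\varepsilon$, a fixed multiple of $(M_G,\nabla M_G)$ is within $C\eta$ of $(M_F,\nabla M_F)$. There $M_F\ge1$ and $\|\nabla M_F\|\le C$. For small $c_0$ it follows that some component is retained and that $\|m_G-m_F\|\le C\eta$ on this ball, with $C$ not depending on $c_0$. Now (5) gives

$$(b-\beta)'\big(m_G(b)-m_F(\beta)\big)\ge c\varepsilon^2-C\sqrt{c_0}\,\varepsilon^2>0$$

for $\|\beta\|\le B$ and $\|b-\beta\|=\varepsilon$, if $c_0$ is small. The sphere criterion completes the proof. $\square$

For $\nu\in\mathcal F_1(\kappa)$, define

$$V(\nu)=\inf\big\{EU^2\ :\ U+\sigma\xi\sim\nu\big\},$$

where $(U,\sigma)$ is a random pair with $\sigma\ge0$, and $\xi\sim N(0,1)$ is independent of it.

**Theorem 7** *Every $F\in\mathcal F_d(\kappa)$ has $K(F,B,\varepsilon)\le e^{C\sqrt d}\varepsilon^{-C}$ for $0<\varepsilon\le1$. For $\nu\in\mathcal F_1(\kappa)$, the product distribution $\nu^d$ satisfies*

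$$\lim_{\varepsilon\to0}\liminf_{d\to\infty}\frac{\log K(\nu^d,B,\varepsilon)}{\sqrt d}=\lim_{\varepsilon\to0}\limsup_{d\to\infty}\frac{\log K(\nu^d,B,\varepsilon)}{\sqrt d}=B\sqrt{V(\nu)}.$$

**Proof:** With $g\sim N(0,I)$ we have $Ee^{\|X\|^2/(4\kappa)}=EM_F(g/\sqrt{2\kappa})\le2^{d/2}$. The first claim follows from Lemma 6 with $\mu=X$, $\Sigma=0$ and $R^2=C\{d+\log(1/\varepsilon)\}$.

Now let $F=\nu^d$, which belongs to $\mathcal F_d(\kappa)$. Given $V_1>V(\nu)$, choose a representation of $\nu$ with $EU^2<V_1$ and use it independently in each coordinate. By the law of large numbers, Lemma 6 applies with $R=\sqrt{dV_1}$ for all large $d$. Hence the upper limit in $d$ is at most $(B+\varepsilon)\sqrt{V(\nu)}$.

For the lower bound, let $G$ be an accurate $K$ component mixture and let $\varepsilon<B/2$. By Lemma 3 and (5), $\|m_G-m_F\|\le C\varepsilon$ on the ball of radius $B-\varepsilon$. Integrating gives $|\Lambda_G-\Lambda_F|\le C\varepsilon$ there. Pick component $k$ with probability $\lambda_k$, and let $U$ and $\sigma$ be the mean and standard deviation of its $i$th coordinate. For every $i$,

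$$\big|\log Ee^{tU+t^2\sigma^2/2}-\Lambda_\nu(t)\big|\le C\varepsilon,\qquad|t|\le B/2. \tag{9}$$

Let $V_\varepsilon$ be the infimum of $\operatorname{Var}(U)$ over all random pairs that satisfy (9). It does not depend on $d$. Summing over coordinates and using Lemma 4 with $t=B-\varepsilon$ and $L=C$, we obtain

$$\log(K+3)\ge(B-\varepsilon)\sqrt{dV_\varepsilon}-C.$$

It remains to show that $\liminf_{\varepsilon\to0}V_\varepsilon\ge V(\nu)$. Take any sequence of pairs satisfying (9) with $\varepsilon\to0$. Using $t=\pm B/2$ shows that $E\{\cosh(BU/2)e^{B^2\sigma^2/8}\}$ is bounded. So the sequence is tight, and $U^2$ and $e^{tU+t^2\sigma^2/2}$ for $|t|\le B/4$ are uniformly integrable. For any subsequential limit, $U+\sigma\xi$ has the same moment generating function as $\nu$ near zero, and so it has distribution $\nu$. Along that subsequence $\operatorname{Var}(U)$ converges to a value that is at least $V(\nu)$. $\square$

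The same compactness argument shows that the infimum defining $V(\nu)$ is attained. Thus $V(\nu)=0$ exactly when $\nu$ is a scale mixture of centered normal distributions. If $\nu$ has bounded support, then $\sigma=0$ in every representation and $V(\nu)$ is the variance of $\nu$.

### 4.3 Directions

Ranking cases by $x'\beta$ uses only the direction of $\beta$. A mixture might get every direction right while its lengths are wrong by factors that depend on $\bar x$ and $d$. To exclude this we need a comparison that holds at every scale. The next lemma says that, for a small mixture, some diagonal direction is almost as light tailed as the coordinate directions. Its constant does not depend on the level $L$.

**Lemma 8** *For $\gamma,\eta\in(0,1)$ there is a constant $c=c(\gamma,\eta)>0$ with the following property. Let $G$ be a mixture of $K$ Gaussians on $\mathbb R^p$ with $\log(K+3)\le c\sqrt p$, and let $L>0$. Suppose that $\Lambda_G(b)\le L$ for $b=\pm e_1,\dots,\pm e_p$ and for all $\|b\|=\gamma$. Then some $s\in\{-1,1\}^p$ has*

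$$\Lambda_G\big((1-\eta)s/\sqrt p\big)\le(1+\eta)L.$$

**Proof:** Put $D=e^L-1$ and $Q_k(b)=\cosh(b'\mu_k)e^{b'\Sigma_kb/2}\ge1$. For the vectors $b$ in the hypothesis,

$$\sum_k\lambda_k\{Q_k(b)-1\}=\frac{M_G(b)+M_G(-b)}2-1\le D. \tag{10}$$

Thus $Q_k(b)\le e^{\ell_k}$ for those $b$, where $\ell_k=\log(1+D/\lambda_k)$. It follows that

$$\operatorname{tr}\Sigma_k\le2p\ell_k,\qquad\|\Sigma_k\|\le2\ell_k/\gamma^2,\qquad\|\mu_k\|\le(\ell_k+1)/\gamma. \tag{11}$$

Let $T=A\log(K+3)$, where $A=A(\eta)\ge1$ is large enough that $2Ke^{-\eta T/2}\le\eta/2$ for every $K\ge1$. Let $s$ be uniform on $\{-1,1\}^p$, and from now on write $b=(1-\eta)s/\sqrt p$. Taking $c$ small makes $T/\sqrt p$ small and forces $p$ to be large. We treat two groups of components.

*Components with $\ell_k\le T$.* Put $x=\operatorname{tr}\Sigma_k/(2p)$ and $y=\|\mu_k\|^2/(2p)$. For small $c$, (11) gives $\|\Sigma_k\|\le\eta p$ and $y\le\eta^2$. Let $X\sim N(\mu_k,\Sigma_k)$ and $a=(1-\eta)^2/p$. Since $\cosh z\le e^{z^2/2}$,

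$$E_sQ_k(b)\le Ee^{a\|X\|^2/2}=\frac{\exp\{a\mu_k'(I-a\Sigma_k)^{-1}\mu_k/2\}}{\det(I-a\Sigma_k)^{1/2}}\le e^{(1-\eta)(x+y)}.$$

If $x+y\ge\eta$, the last exponent is at most $x$. If $x+y<\eta$, the last expression is at most $1+x+y$. In both cases

$$E_sQ_k(b)\le e^x+y\le\frac1p\sum_{i=1}^pQ_k(e_i),$$

where the final step uses $\cosh z\ge1+z^2/2$ and Jensen's inequality. By (10), the sum of $\lambda_k\{Q_k(b)-1\}$ over this group has expectation at most $D$. By Markov's inequality it is at most $(1+\eta/2)D$ with probability at least $\eta/3$.

*Components with $\ell_k>T$.* The function $f_k(s)=|b'\mu_k|+b'\Sigma_kb/2$ is convex and is at least $\log Q_k(b)$. By (11), its Lipschitz constant on $[-1,1]^p$ is at most $4\ell_k/(\gamma^2\sqrt p)$, and

$$Ef_k\le\frac{2\ell_k}{\gamma\sqrt p}+(1-\eta)^2\ell_k\le(1-3\eta/4)\ell_k .$$

By (4), we have $f_k\le(1-\eta/2)\ell_k$ for all these $k$, except with probability $K\exp(-\eta^2\gamma^4p/2048)$. That is below $\eta/3$ for small $c$. Also $\lambda_ke^{\ell_k}=\lambda_k+D\le2D$, because $\ell_k>1$. Outside the exceptional event, the sum of $\lambda_kQ_k(b)$ over this group is therefore at most $2KDe^{-\eta T/2}\le\eta D/2$.

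Some $s$ satisfies the bounds for both groups. After replacing $s$ by $-s$ if necessary, $M_G(b)\le1+(1+\eta)D\le e^{(1+\eta)L}$. $\square$

**Theorem 9** *For each $B>0$ there are $\varepsilon,c>0$ such that the following holds for every $d$. Let $F$ be uniform on $\{-1,1\}^d$ and let $G$ be a mixture of $K$ Gaussians. Suppose that for all $0<\|\beta\|\le B$ the equation $m_G(b)=m_F(\beta)$ has a solution $b\ne0$ with*

$$\left\|\frac b{\|b\|}-\frac\beta{\|\beta\|}\right\|\le\varepsilon. \tag{12}$$

*Then $\log(K+3)\ge c\sqrt d$.*

**Proof:** We may assume that $d$ is large and $\varepsilon<1$. As in Lemma 3, $G$ does not lie in a hyperplane. So the convex conjugate $h$ of $\Lambda_G$ is smooth on the range of $m_G$, which is open and convex, and $\nabla h=m_G^{-1}$ there. This range contains $0$. Letting $\beta\to0$ from opposite directions in (12) shows that $\nabla h(0)=0$. Thus $G$ has mean zero, $\Lambda_G\ge0$, and $h$ vanishes only at $0$.

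The conjugate of $\Lambda_F$ on $[-1,1]^d$ is $\phi(x)=\sum_i\sum_{j\ge1}x_i^{2j}/\{2j(2j-1)\}$. It satisfies

$$\|x\|^2+\tfrac16\textstyle\sum_ix_i^4\ \le\ 2\phi(x)\ \le\ \|x\|^2+2\sum_ix_i^4. \tag{13}$$

Condition (12) says that $\nabla h$ and $\nabla\phi$ point in nearly the same direction.

*Step 1: comparing level sets.* Put $R=\min(B,1)/4$. Choose $a<R$ so close to $R$ that $R_1=(a^2+a^4/12)^{1/2}$ exceeds $R$. On the set where $2\phi\le R_1^2$ we have $\|x\|\le R_1\le2R$ and $\|\nabla\phi(x)\|\le2\|x\|\le B$.

Introduce coordinates $\zeta_i=\operatorname{sign}(x_i)\sqrt{2\phi(x_ie_i)}$. Then $2\phi=\|\zeta\|^2$, and the map $\zeta\mapsto x$ is $1$-Lipschitz. Join any point with $\|\zeta\|=R$ to any point with $\|\zeta\|=R_1$ in unit time, increasing $\|\zeta\|$ linearly and turning at constant speed along a great circle. On this path $\|\dot x\|\le2$ and $d\phi/dt\ge R(R_1-R)$. By (12),

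$$\frac{1}{\|\nabla h\|}\frac{dh}{dt}\ge\frac{R(R_1-R)}B-2\varepsilon .$$

Fix $\varepsilon$ so that the right side is positive. Let $H>0$ be the maximum of $h$ on $\{2\phi=R^2\}$. Then $h>H$ on $\{2\phi=R_1^2\}$, and convexity gives

$$\{2\phi\le R^2\}\subseteq\{h\le H\}\subseteq\{2\phi<R_1^2\}.$$

Let $S(u)=\sup\{u'x:h(x)\le H\}$ for unit vectors $u$. These inclusions and (13) give three facts:

- $S(u)\le2R$ for every $u$;
- $S(u)\le a$ if $u$ has at most two nonzero coordinates;
- $S(u)\ge R-o(1)$ as $\max_i|u_i|\to0$, uniformly in $d$ and $G$.

Because $h(0)<H$, Lagrange duality gives

$$S(u)=\inf_{\tau>0}q_u(\tau),\qquad q_u(\tau)=\frac{H+\Lambda_G(\tau u)}\tau .$$

*Step 2: finding a common scale.* Put $a_1=(1+\eta)(a+\eta)$ and $a_2=(1+\eta)(a_1+\eta)/(1-\eta)$, where $\eta\in(0,R)$ is small enough that $a_2<R$.

Let $\tau(u)$ minimize $q_u$ over $(0,H/\eta]$. The function $\tau^2\,dq_u/d\tau$ is strictly increasing and starts from $-H$, so $\tau(u)$ is unique and continuous in $u$. Since $\Lambda_G(\tau u)/\tau$ is nondecreasing in $\tau$, restricting the range costs at most $\eta$. That is,

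$$q_u(\tau(u))\le S(u)+\eta\le3R .$$

In particular $H/(3R)\le\tau(u)\le H/\eta$.

Split the coordinates into $\lfloor d/2\rfloor$ disjoint pairs. The function $\tau(u)-\tau(-u)$ is odd and continuous, so it vanishes at some unit vector in the plane of each pair. The range of $\tau(\cdot)$ has endpoint ratio at most $3R/\eta$. By the pigeonhole principle there are $p\ge cd$ of these orthonormal vectors, say $v_1,\dots,v_p$, and a number $\tau\le H/\eta$, with $\tau\le\tau(\pm v_i)\le(1+\eta)\tau$ for all $i$. It follows that $q_{\pm v_i}(\tau)\le a_1$.

*Step 3: applying Lemma 8.* Put $L=(a_1+\eta)\tau-H$. We have $0\le\Lambda_G(\pm\tau v_i)\le a_1\tau-H$. Hence $\Lambda_G(\pm\tau v_i)\le L$ and $L\ge\eta\tau$. With $\gamma=\eta/(3R)$, every unit vector $u$ has $\gamma\tau\le\tau(u)$, and so

$$\Lambda_G(\gamma\tau u)\le\gamma\tau\,q_u(\tau(u))\le\eta\tau\le L.$$

For $X\sim G$, the vector $(\tau v_i'X)_{i\le p}$ has a $K$ component Gaussian mixture distribution. If $\log(K+3)\le c(\gamma,\eta)\sqrt p$, then Lemma 8 applies to it. We obtain a unit vector $u=p^{-1/2}\sum_is_iv_i$ with

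$$S(u)\le q_u\big((1-\eta)\tau\big)\le\frac{(1+\eta)(H+L)}{(1-\eta)\tau}=a_2<R.$$

But $\max_i|u_i|\le p^{-1/2}$, so for large $d$ this contradicts the third fact of Step 1. $\square$

### 4.4 Keeping the Imbalance Finite

In Section 2 one stored case had unlimited influence. At a finite imbalance ratio $W$, logistic regression replaces $e^t$ by the bounded function

$$\psi(t)=\frac{e^t}{1+e^t/W}.$$

**Lemma 10** *Let $X_1,\dots,X_N$ be IID from $F\in\mathcal F_d(\kappa)$, let $Z_j=(1,X_j')'$, and let $W\ge1$ and $R>0$. With probability at least $1-e^{-3d}$,*

$$\sup_{\|\theta\|\le R}\bigg\|\frac1N\sum_{j=1}^NZ_j\psi(\theta'Z_j)-E\big(Ze^{\theta'Z}\big)\bigg\|\le C\Big(\frac{Wd}N+\frac1W\Big),$$

*where $C$ depends only on $\kappa$ and $R$.*

**Proof:** Because $0\le e^t-\psi(t)\le e^{2t}/W$, the bias has norm at most $C/W$.

For $s=(\theta,v)$ with $\|\theta\|\le R$ and $\|v\|\le1$, put $f_s=\psi(\theta'Z)\,v'Z$. Let $D_s$ be its sample average minus its mean. We have $0\le d\psi/dt\le\psi\le\min(W,e^t)$. So the derivative of $f_s$ in a unit direction $(\theta_1,v_1)$ has $p$th absolute moment at most

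$$W^{p-2}E\Big\{e^{2\theta'Z}\big(|\theta_1'Z||v'Z|+|v_1'Z|\big)^p\Big\}\le W^{p-2}(Cp)^p,\qquad p\ge2,$$

by Hölder's inequality and the sub-Gaussian moment bound. Integrating along a segment gives $E|f_s-f_{\tilde s}|^p\le p!\,C^pW^{p-2}\|s-\tilde s\|^p$. By (3), except with probability $2e^{-u}$,

$$|D_s-D_{\tilde s}|\le C\|s-\tilde s\|\big(\sqrt{u/N}+Wu/N\big). \tag{14}$$

Let $T_0=\{0\}$. For $l\ge1$, let $T_l$ be a $2^{-l}(R+1)$-net of the index set with $\log|T_l|\le Cld$. Apply (14) with $u=C_1ld$ to all pairs in $T_l\times T_{l-1}$. For large $C_1$ the failure probabilities sum to at most $e^{-3d}$. Since $D_0=0$ and $D_s$ is continuous, summing along successive nearest net points gives

$$\sup_s|D_s|\le C\sum_{l\ge1}2^{-l}\big(\sqrt{ld/N}+Wld/N\big)\le C\big(\sqrt{d/N}+Wd/N\big).$$

Finally, $\sqrt{d/N}\le Wd/N+1/W$. $\square$

**Theorem 11** *Let $X_1,\dots,X_N$ be IID from $F\in\mathcal F_d(\kappa)$, and let $w>0$ satisfy $\Delta=d/w+w/N\le c$. With probability at least $1-e^{-3d}$, the following holds for all $\|\beta\|\le B$ simultaneously. Logistic regression on the cases $(X_j,0)$ with weight $1$, and the case $(\bar x,1)$ with $\bar x=m_F(\beta)$ and weight $w$, has a unique maximum likelihood estimate, and its slope satisfies*

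$$\|\hat\beta-\beta\|\le C\Delta .$$

*For $w=\sqrt{Nd}$ we have $\Delta=2\sqrt{d/N}$.*

**Proof:** Put $W=N/w$ and $\bar z=(1,\bar x')'$. Write the intercept as $a-\log W$ and the slope as $b$, and let $\theta=(a,b')'$. The gradient of the negative log likelihood, divided by $w$, is

$$\hat g(\theta)=\frac1N\sum_{j=1}^NZ_j\psi(\theta'Z_j)-\frac{\bar z}{1+e^{\theta'\bar z}/W}.$$

Compare it with $g(\theta)=E(Ze^{\theta'Z})-\bar z$, which vanishes at $\theta_*=(-\Lambda_F(\beta),\beta')'$.

Take $R=B+\kappa B^2/2+1$, so that $\|\theta_*\|\le R-1$. By (5), $\|\bar z\|\le C$. On the event of Lemma 10, which does not involve $\beta$, we therefore have $\|\hat g-g\|\le C\Delta$ throughout $\|\theta\|\le R$. For $\|\theta-\theta_*\|=r\le1$, Lemma 2 gives

$$(\theta-\theta_*)'\hat g(\theta)\ge cr^2-C\Delta r .$$

This is positive when $r$ is a large enough multiple of $\Delta$. By the sphere criterion, maximizers exist and all lie within $r$ of $\theta_*$. The log likelihood is strictly concave in the linear predictors, so the maximizers form an affine set. Being bounded, that set is a single point. $\square$

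### 4.5 Arbitrary Summaries

We now allow any method at all. A *summary of size $S$* encodes each $F\in\mathcal F_d(\kappa)$ as a string of $S$ bits. A decoder receives the string and a vector $\bar x$, and returns a coefficient. Encoder and decoder may share a random seed that does not depend on $F$, and their computation is unrestricted.

We require that for every $F$, with probability at least $2/3$, the output at $\bar x=m_F(\beta)$ is within $\varepsilon$ of $\beta$ for all $\|\beta\|\le B$. Let $S(d,\varepsilon)$ be the least size for which this is possible.

**Theorem 12** *For $0<\varepsilon\le1$ we have $S(d,\varepsilon)\le Cd^2/\varepsilon^2$. For each integer $k\ge1$ there are $c_k,\varepsilon_k>0$, depending also on $\kappa$ and $B$, such that*

$$S(d,\varepsilon)\ge c_k\,d^2/\varepsilon^2\qquad\text{whenever }d^{-k/2}\le\varepsilon\le\varepsilon_k .$$

**Proof:** *Upper bound.* We round a sample using subtractive dither (Gray and Stockham, 1993). Let $P$ be the uniform distribution on $[-1/2,1/2]^d$. The seed supplies independent $U_1,\dots,U_N\sim P$, where $N=\lceil Cd/\varepsilon^2\rceil$. The encoder draws $X_j\sim F$ independently and stores the integer vector $Y_j$ nearest to $X_j+U_j$. In signed unary notation this takes at most $CNd$ bits in expectation, and so at most $10CNd$ bits with probability at least $0.9$.

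Put $\tilde X_j=Y_j-U_j$. Given $X_j$, the error $\tilde X_j-X_j$ has distribution $P$. Thus the $\tilde X_j$ are IID from $F*P\in\mathcal F_d(\kappa+1)$, whose tilted mean is $m_F+m_P$. Apply Lemma 10 with $W=\sqrt{N/d}$ and $\theta=(0,b')'$. With probability at least $1-e^{-3}$, the function

$$\hat m(b)=\frac{\sum_j\tilde X_j\psi(b'\tilde X_j)}{\sum_j\psi(b'\tilde X_j)}-m_P(b)$$

is within $C\sqrt{d/N}$ of $m_F(b)$ for all $\|b\|\le B$. The decoder returns a minimizer of $\|\hat m(b)-\bar x\|$ over that ball. By (5) its error is at most $C\sqrt{d/N}$, which is below $\varepsilon$ when the constant in $N$ is large.

*Lower bound.* We hide many matrices in the way that binary predictors change the correlation between two Gaussian blocks.

Let $p=\lfloor d/3\rfloor$ and $J=\lfloor a/\varepsilon^2\rfloor$, where $a\le(4k)^{-k}$ is a small constant chosen below. For small $\varepsilon_k$, the dimension is large and $a/(2\varepsilon^2)\le J\le\binom pk$. Fix $J$ distinct subsets $T_1,\dots,T_J$ of $\{1,\dots,p\}$, each of size $k$. Put $\eta=1/(16\sqrt J)$. For an array $Q=(Q_1,\dots,Q_J)$ of $p\times p$ sign matrices, define

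$$A_Q(y)=\frac\eta{\sqrt p}\sum_{j=1}^J\Big(\prod_{i\in T_j}y_i\Big)Q_j,\qquad y\in\{-1,1\}^p.$$

Call $Q$ admissible if $\|A_Q(y)\|\le1/2$ for all $y$. For a uniformly random $Q$, fixed $y$ and fixed unit vectors $u,v$, Hoeffding's inequality gives $\Pr(u'A_Q(y)v>1/4)\le e^{-8p}$. The operator norm is at most twice the maximum of this form over a $1/4$-net of the sphere with at most $9^p$ points. Since $2^p81^pe^{-8p}<1/2$, at least half of all arrays are admissible.

For admissible $Q$, let $F_Q$ be the distribution of $(Y,X^{(1)},X^{(2)})$, where $Y$ is uniform on $\{-1,1\}^p$ and

$$\begin{pmatrix}X^{(1)}\\X^{(2)}\end{pmatrix}\,\bigg|\,Y\ \sim\ N\left(0,\begin{pmatrix}I&A_Q(Y)'\\A_Q(Y)&I\end{pmatrix}\right).$$

Any remaining coordinates are independent $N(0,1)$ and play no role. The conditional covariance has eigenvalues in $[1/2,3/2]$, so $F_Q\in\mathcal F_d(2)\subseteq\mathcal F_d(\kappa)$.

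Let $t=B/(2\sqrt{k+1})$ and $\gamma=t\tanh^kt$. Consider the tilt $\beta=(t1_{T_j},te_i,0)$, which has norm $B/2$. Because $X^{(1)}$ is independent of $Y$, the tilted coordinates of $Y$ are independent, with mean $\tanh t$ on $T_j$ and mean zero elsewhere. Only the $j$th term of $A_Q(Y)$ has a nonzero tilted mean. Therefore

$$m_{F_Q}(\beta)=\Big((\tanh t)1_{T_j},\ te_i,\ \frac{\gamma\eta}{\sqrt p}\,Q_je_i\Big). \tag{15}$$

Suppose that admissible arrays $Q$ and $\tilde Q$ differ in at least a quarter of their entries. Then some columns $Q_je_i$ and $\tilde Q_je_i$ differ in at least $p/4$ entries. Take the corresponding $\beta$ and put $\bar x=m_{F_Q}(\beta)$. By (15), the distance $\delta=\|m_{F_{\tilde Q}}(\beta)-\bar x\|$ satisfies

$$\frac{\gamma\varepsilon}{16\sqrt a}\le\gamma\eta\le\delta\le2\gamma\eta\le\frac{\gamma\varepsilon}{4\sqrt a}.$$

With $c$ and $C$ from (5), choose $a$ so small that $\delta>2C\varepsilon$. Then choose $\varepsilon_k$ so small that $\delta<cB/2$. By (5) and the sphere criterion, $m_{F_{\tilde Q}}(\tilde\beta)=\bar x$ has a solution with

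$$2\varepsilon<\|\tilde\beta-\beta\|<B/2 .$$

So $\bar x$ is a permitted query for both distributions, and no output is correct for both.

By averaging, some seed succeeds for at least two thirds of the admissible arrays, and hence for at least $2^{Jp^2}/3$ arrays. Any two of these with the same string differ in fewer than a quarter of their entries. By Hoeffding's inequality, one string then accounts for at most $2^{Jp^2}e^{-Jp^2/8}$ of them. Thus $2^S\ge e^{Jp^2/8}/3$, which gives the result. $\square$

## 5. Illustration

The lower bound is already large in moderate dimensions. Table 1 evaluates (6) for fair binary predictors. In the last row the permitted error is a tenth of the largest coefficient norm.

| $d$ | $B$ | $\varepsilon$ | $\rho$ | $t$ | $K$ exceeds |
|---|---|---|---|---|---|
| 50 | 5 | 0.1 | 0.9 | 4 | $4\times10^3$ |
| 100 | 5 | 0.1 | 0.9 | 4 | $7\times10^6$ |
| 300 | 5 | 0.1 | 0.9 | 4 | $7\times10^{14}$ |
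| 300 | 10 | 1 | 3 | 6 | $6\times10^{11}$ |

Table 1: Lower bounds from Theorem 5 on the number of components in any $(B,\varepsilon)$-accurate Gaussian mixture for the uniform distribution on $\{-1,1\}^d$.

These bounds hold for the best mixture, chosen with full knowledge of $F$. More data or a better fitting algorithm cannot reduce them.

## 6. Discussion

### 6.1 Computational Costs

A Newton step for a mixture uses all $K$ components. When $V(\nu)>0$ and $\varepsilon$ is small, Theorem 7 makes that cost grow faster than any power of $d$. A Newton step for the regression of Theorem 11 costs $O(Nd^2)=O(d^3/\varepsilon^2)$. For fixed accuracy this is the $O(d^3)$ cost that Owen sought, and it holds throughout $\mathcal F_d(\kappa)$ without a model for $F$.

Owen (2007, Section 5) compared replacing the rare cases by one copy of $\bar x$ and by as many copies as there were rare cases. Theorem 11 suggests a third choice, $\sqrt{Nd}$ copies. It balances the term $w/N$, the distance from the infinitely imbalanced limit, against the term $d/w$, which controls the influence of individual stored cases.

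### 6.2 Scope

Our lower bounds concern summaries that must serve every rare class with $\|\beta\|\le B$. They do not rule out small mixtures for a few rare classes that are unrelated to the summary, or for a common class that really is a small Gaussian mixture.

The general upper bounds use the sub-Gaussian assumption, and their constants can grow quickly with $B$. The exact exponent (2) is proved for IID predictors, and the bound for directions is proved for fair binary predictors. We have not found the exponent at a fixed positive $\varepsilon$.
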